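\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmax}{d_{\max}}
\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}

\begin{document}
\sloppy

\title{A Short Proof of the Song--Cuff--Poor Inner Bound for
Distortion-Based Secrecy with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy compression of an i.i.d.\ source is considered when the message is
overheard and each of the two decoders has its own side information. A short
proof is given of the achievable rate-distortion region of Song, Cuff and Poor.
As in their formulation, the distortion measures are bounded and the encoder may
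be stochastic. The alphabets may be finite or, more generally, standard Borel.
The superposition codebook and the soft-covering lemmas are replaced by two
random hash functions and a single first-moment estimate for collisions, which
is proved in full. Secrecy reduces to the observation that disclosing one source
letter does not change an entropy rate. No error exponents are needed. For
finite source alphabets, the same argument covers lossless compression.
\end{abstract}

\section{Introduction}
Wyner--Ziv coding \cite{wz} in the presence of an eavesdropper was analyzed by
Villard and Piantanida \cite{vp}, who measured secrecy by equivocation. One may
instead ask the eavesdropper to estimate the source and score her by distortion,
as Schieler and Cuff did for systems with a shared key \cite{sc}. Song, Cuff and
Poor \cite{scp} applied this criterion to a keyless system with side information
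at both decoders. Their main theorem, for i.i.d.\ sources and bounded distortion
measures, involves two auxiliary variables $U$ and $V$. Suppose that, given $U$,
the legitimate receiver's side information says strictly more about $V$ than the
eavesdropper's does. Then $V$ can be conveyed at any rate above its Wyner--Ziv
rate, and the eavesdropper estimates the source no better than if she had been
handed $U$.

The proof in \cite{scp} uses a superposition codebook and a likelihood encoder.
It imports a channel decoding theorem for superposition codes, the basic
soft-covering lemma, and the generalized superposition soft-covering lemma of
\cite{sc}, the last of which is invoked three times. The induced distribution is
analyzed through five auxiliary ones. The approximation errors must also decay
quickly, because they are summed over all $n$ positions before a codebook is
chosen.

We prove the same theorem by hashing a single i.i.d.\ copy of $(U^n,V^n)$. The
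hash of $V^n$ is long enough for the legitimate receiver, but shorter than the
eavesdropper's uncertainty about $V^n$. It is still too short after she is told
$U^n$ and the very letter $X_i$ that she is trying to estimate. It is therefore
nearly independent of $X_i$, $U^n$ and her side information taken together, and
she might as well generate it herself. One collision estimate yields this fact,
the decoding, and the rate. Two extra message bits then remove the shared
randomness, so the speed of convergence never matters.

The ingredients have precedents. Fixing part of a hash in advance and sending
the rest is the method of Muramatsu and Miyake \cite{mm,mur} and of the output
statistics of random binning \cite{osrb}. The closest schemes are those of
Ghourchian et al.\ \cite{gsos} and G\"unl\"u et al.\ \cite{gsbp}, who use the
same two-layer binning for equivocation and leakage constraints. Our lemma
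combines Slepian--Wolf decoding \cite{sw} with privacy amplification
\cite{bbcm}, and its Jensen step follows \cite{osrb,fid}. Adding source letters
to the eavesdropper's observation is also the purpose of the generalized lemma
in \cite{sc,scp}. Announcing which of a few codes is in use goes back to
Ahlswede \cite{ahl}, and Carath\'eodory's theorem is used for a similar purpose
in \cite{lls}. The contribution here is the resulting self-contained proof of
the distortion bound.

\section{Preliminaries}
\subsection{Notation}
We write $X^n=(X_1,\dots,X_n)$ and $a^+=\max\{a,0\}$. Logarithms are to base
$2$, and $X-Y-Z$ denotes a Markov chain. All alphabets are standard Borel and
all functions are measurable. A minimum over estimators is read as an infimum if
it is not attained. Distortion measures take values in $[0,\dmax]$ with
$\dmax<\infty$, and $d(x^n,y^n)=\frac1n\sum_{i}d(x_i,y_i)$. If $K$ is a random
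bit string, $\tilde K$ denotes a uniformly random string of the same length,
independent of everything else.

\subsection{Total Variation Distance}
The distance $\tv{P-Q}$ is the largest difference between the probabilities that
$P$ and $Q$ give to an event. Besides the triangle inequality, we use two
elementary facts.

\begin{property}\label{tv}
(a) If $0\le f\le \dmax$, then $|\Ebb_Pf-\Ebb_Qf|\le \dmax\tv{P-Q}$.
(b) Passing $P$ and $Q$ through the same channel does not increase their
distance.
\end{property}

\subsection{Hashing Lemma}
\begin{lem}\label{hash}
Let $S$ take values in a finite set $\mathcal S$, with conditional pmf $p(s|A)$
given an arbitrary observation $A$. Let $G:\mathcal S\to\{0,1\}^k$ be a
uniformly random function, independent of $(S,A)$, and put
\[
K=G(S),\qquad \Lambda=2^k p(S|A).
\]
\begin{enumerate}
\item[(a)] $S$ can be recovered from $(G,K,A)$ with error probability at most
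$\Ebb\min\{1,1/\Lambda\}$.
\item[(b)] $\tv{P_{GKA}-P_{G\tilde KA}}\le\sqrt{1-\rho^2}$, where
$\rho=\Ebb[(1+\Lambda)^{-1/2}]$.
\end{enumerate}
\end{lem}

Along a sequence of instances, the first bound vanishes if $\Lambda\to\infty$ in
probability, and the second vanishes if $\Lambda\to0$ in probability.

\begin{proof}
Consider the scaled mass of the values that collide with $S$,
\[
T=2^k\sum_{s\ne S}p(s|A)\,1\{G(s)=G(S)\}.
\]
Each collision has probability $2^{-k}$, so
\begin{equation}\label{moment}
\Ebb[T\mid S,A]\le1.
\end{equation}

(a) Output a maximizer of $p(s|A)$ subject to $G(s)=K$. An error forces
$T\ge\Lambda$. Now apply Markov's inequality given $(S,A)$.

(b) The density of $P=P_{GKA}$ with respect to $Q=P_{G\tilde KA}$ is
$L(g,\kappa,a)=2^k\sum_s p(s|a)1\{g(s)=\kappa\}$, and $L(G,K,A)=\Lambda+T$.
By \eqref{moment} and Jensen's inequality given $(S,A)$,
\[
r\triangleq\Ebb_Q\sqrt L=\Ebb[(\Lambda+T)^{-1/2}]\ge\rho.
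\]
Since $\Ebb_Q(\sqrt L\pm1)^2=2\pm2r$, Cauchy--Schwarz gives
\[
\tv{P-Q}=\tfrac12\Ebb_Q\big|(\sqrt L-1)(\sqrt L+1)\big|\le\sqrt{1-r^2}.
\qedhere
\]
\end{proof}

\section{Problem Setup and Main Results}
\subsection{Problem Setup}
The triple $(X^n,B^n,W^n)$ is i.i.d.\ with law $\Pbar_{XBW}$. A possibly
stochastic encoder maps the source $X^n$ to a message $M$ with at most $2^{nR}$
values. The legitimate receiver forms $Y^n$ from $(M,B^n)$. The eavesdropper,
who knows the code, forms $Z^n$ from $(M,W^n)$. Their distortion measures are
$d_b$ and $d_w$.

\begin{defn}
The triple $(R,D_b,D_w)$ is achievable if some sequence of such codes satisfies
\begin{align*}
\limsup_{n\to\infty}\ \Ebb[d_b(X^n,Y^n)]&\le D_b,\\
\liminf_{n\to\infty}\ \min_{P_{Z^n|MW^n}}\Ebb[d_w(X^n,Z^n)]&\ge D_w.
\end{align*}
\end{defn}

Randomization does not help the eavesdropper, so we take her estimators to be
deterministic.

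\subsection{Main Achievability Result}
\begin{thm}[{\cite[Theorem 1]{scp}}]\label{main}
Let $d_b$ and $d_w$ be bounded. Suppose that a distribution
$\Pbar_{XBW}\Pbar_{V|X}\Pbar_{U|V}$ and a function $\phi$ satisfy
\begin{align}
R&>I(V;X|B),\label{cR}\\
D_b&\ge\Ebb[d_b(X,\phi(V,B))],\label{cb}\\
D_w&\le\min_{z(u,w)}\Ebb[d_w(X,z(U,W))],\label{cw}\\
I(V;B|U)&>I(V;W|U).\label{cgap}
\end{align}
Then $(R,D_b,D_w)$ is achievable.
\end{thm}

Section~\ref{proof} contains the proof.

\subsection{Lossless Compression}
The argument also gives the lossless version \cite[Corollary 2]{scp}.

\begin{cor}\label{lossless}
Let $X$ have a finite alphabet and let $d_w$ be bounded. Suppose that
$R>H(X|B)$, and that some $U$ with $U-X-(B,W)$ satisfies \eqref{cw} and
$I(X;B|U)>I(X;W|U)$. Then there are rate-$R$ codes with $\Pbb[Y^n\ne X^n]\to0$
under which the eavesdropper's least distortion has limit inferior at least
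$D_w$.
\end{cor}

\section{Proof of Achievability}\label{proof}
Assume for now that $U$ and $V$ take finitely many values.
Section~\ref{general} removes this assumption. Apart from \eqref{cb} and
\eqref{cw}, we use only the following consequences of the hypotheses:
\begin{equation}\label{hyp}
\begin{gathered}
(U,V)-X-(B,W),\qquad R>I(U,V;X|B),\\
H(V|U,B)<H(V|U,W).
\end{gathered}
\end{equation}
Fix $\delta>0$ so that $4\delta<R-I(U,V;X|B)$ and
$2\delta\le H(V|U,W)-H(V|U,B)$. Define the lengths
\begin{align*}
k_1&=\lceil n(H(U|B)+\delta)\rceil,\\
k_2&=\lceil n(H(V|U,B)+\delta)\rceil,\\
\ell_1&=\lfloor n(H(U|X)-\delta)^+\rfloor,\\
\ell_2&=\lfloor n(H(V|U,X)-\delta)^+\rfloor.
\end{align*}
The Markov chain in \eqref{hyp} gives $\ell_j\le k_j$ and
$H(U,V|B)-H(U,V|X)=I(U,V;X|B)$. Hence, for large $n$,
\begin{equation}\label{rate}
(k_1-\ell_1)+(k_2-\ell_2)\le nR-2.
\end{equation}

\textbf{Hash generation}: Draw $(U^n,V^n,X^n,B^n,W^n)$ i.i.d.\ from $\Pbar$.
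Independently, draw two independent uniformly random functions $G=(G_1,G_2)$
with outputs of $k_1$ and $k_2$ bits. Set
\[
K_1=G_1(U^n),\qquad K_2=G_2(V^n).
\]
Split $K_j=(F_j,M_j)$, where $F_j$ consists of the first $\ell_j$ bits, and put
\[
C=(G,F_1,F_2),\qquad M=(M_1,M_2).
\]
Let $P$ be the joint law of all these variables. The variable $C$ ranges over a
finite set $\mathcal C$, and each $c\in\mathcal C$ specifies a code as follows.

\textbf{Encoder}: On input $x^n$, draw $M$ from $P_{M|C=c,X^n=x^n}$, defined
arbitrarily where the conditioning is void.

\textbf{Decoder}: The pair $(c,M)$ determines $(G,K_1,K_2)$. Use the rule of
Lemma~\ref{hash}(a) to find $\hat U^n$ from $(K_1,B^n)$, and then $\hat V^n$
from $(K_2,\hat U^n,B^n)$. Output $Y_i=\phi(\hat V_i,B_i)$.

\textbf{Analysis}: Apply Lemma~\ref{hash} under $P$ with the choices below.
\[
\begin{array}{c|c|c|c|c}
\text{row}&S&K&A&\lim\frac1n\log\Lambda\\ \hline
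1&U^n&K_1&B^n&\delta\\
2&V^n&K_2&U^n,B^n&\delta\\
3&U^n&F_1&X^n&-\delta\\
4&V^n&F_2&U^n,X^n&-\delta\\
5&V^n&K_2&U^n,W^n,X_i&\le-\delta
\end{array}
\]
In each row, the output coordinates of $G$ that are not used to form $K$ are
included in $A$. They are independent of the rest and do not affect $p(s|A)$.

The limits are in probability and follow from the weak law of large numbers. If
the positive part defining $\ell_1$ or $\ell_2$ is zero, then the string in row
3 or 4 is empty, and that row is trivial and can be skipped. In row 5, the
letter $X_i$ affects only the $i$th factor of $p(V^n|A)$, and that factor is at
most $1$. Thus
\[
\Lambda\le 2^{k_2}\prod_{t\ne i}\Pbar_{V|UW}(V_t|U_t,W_t).
\]
The law of the right side does not depend on $i$, so row 5 holds uniformly in
$i$.

Let $\eps_n\to0$ dominate the five resulting bounds, and write $\approx$ between
tuples whose laws are within $\eps_n$ in total variation. Rows 1 and 2 give
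$\Pbb_P[\hat V^n\ne V^n]\le2\eps_n$. Rows 3--5 give
\begin{align}
(G,F_1,X^n)&\approx(G,\tilde F_1,X^n),\label{r3}\\
(G,F_2,U^n,X^n)&\approx(G,\tilde F_2,U^n,X^n),\label{r4}\\
(G,K_2,U^n,W^n,X_i)&\approx(G,\tilde K_2,U^n,W^n,X_i).\label{r5}
\end{align}

Let $Q$ be the law of $(C,M,X^n,B^n,W^n)$ when the code $C$ is chosen uniformly
from $\mathcal C$, independently of $(X^n,B^n,W^n)$. Since $F_1$ is a function
of $(G,U^n)$, \eqref{r4} and then \eqref{r3} yield
\[
(G,F_1,F_2,X^n)\approx(G,F_1,\tilde F_2,X^n)\approx(G,\tilde F_1,\tilde F_2,X^n).
\]
The first tuple has law $P_{CX^n}$ and the last has law $Q_{CX^n}$. By the
Markov chain in \eqref{hyp}, both $P$ and $Q$ generate the remaining variables
through the channel $P_{M|CX^n}\Pbar_{B^nW^n|X^n}$. So, on the variables of $Q$,
\begin{equation}\label{close}
\tv{P-Q}\le2\eps_n.
\end{equation}

\subsection{Distortion at the Legitimate Receiver}
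Under $P$, the output is $(\phi(V_i,B_i))_{i\le n}$ except with probability
$2\eps_n$. By \eqref{cb} and \eqref{close},
\begin{equation}\label{bob}
\Ebb_Q[d_b(X^n,Y^n)]\le D_b+4\eps_n\dmax.
\end{equation}

\subsection{Distortion at the Eavesdropper}
Let $Z_i$ be any function of $(C,M,W^n)$. Under $P$ it is a function of
$(G,K_2,U^n,W^n)$. By \eqref{r5}, substituting $\tilde K_2$ for $K_2$ changes
$\Ebb[d_w(X_i,Z_i)]$ by at most $\eps_n\dmax$. After the substitution, the
estimate depends on $(U_i,W_i)$ and on
\[
\big(G,\ \tilde K_2,\ (U_t,W_t)_{t\ne i}\big),
\]
which is independent of $(X_i,U_i,W_i)$. For each value of this tuple,
\eqref{cw} bounds the expected distortion below by $D_w$. Using \eqref{close}
and averaging over $i$, we conclude that every estimator based on $(C,M,W^n)$
satisfies
\begin{equation}\label{eve}
\Ebb_Q[d_w(X^n,Z^n)]\ge D_w-3\eps_n\dmax.
\end{equation}

\subsection{Removing the Shared Randomness}
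For the code $c$, let $\Delta_b(c)$ be the legitimate receiver's expected
distortion and $\Delta_w(c)$ the eavesdropper's least expected distortion. The
estimator in \eqref{eve} may be chosen separately for each $c$. Hence the
average of the points $(\Delta_b(c),\Delta_w(c))$ over $\mathcal C$ has first
coordinate at most $D_b+4\eps_n\dmax$ and second coordinate at least
$D_w-3\eps_n\dmax$.

By Carath\'eodory's theorem in the plane, this average is a convex combination
of at most three of the points. The final encoder privately picks one of the
corresponding codes with these weights, independently of the source. It names
that code with two bits and then uses it. Both receivers learn the choice, so
their distortions are exactly the two coordinates of the average. By
\eqref{rate}, the message has at most $nR$ bits. This proves
Theorem~\ref{main} for finite-valued $U$ and $V$, with no restriction on the
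alphabets of $X$, $B$ and $W$.\hfill$\square$

\subsection{General Auxiliary Alphabets}\label{general}
It remains to quantize $U$ and $V$. Take increasingly fine finite quantizers
$[\,\cdot\,]_m$ that generate the Borel sets. We use two standard limits
\cite{gray}. For any random variables $A$ and $A'$, and any finite-valued $S$,
\begin{align*}
I([V]_m;A|A')&\uparrow I(V;A|A'),\\
H(S|[U]_m,A)&\downarrow H(S|U,A).
\end{align*}

Fix $\eta>0$. By \eqref{cgap} and the finiteness of $I(V;X|B)$, a sufficiently
fine $V'=[V]_m$ satisfies
\begin{gather*}
I(V';B|U)>I(V;W|U)\ge I(V';W|U),\\
I(V;X|V',B)=I(V;X|B)-I(V';X|B)\le\eta^2.
\end{gather*}
The first line gives $H(V'|U,B)<H(V'|U,W)$, and this persists when $U$ is
replaced by a sufficiently fine quantization $U'$. Also
$I(U',V';X|B)\le I(U,V;X|B)=I(V;X|B)$. So $(U',V')$ satisfies \eqref{hyp}. It
satisfies \eqref{cw} as well, because $U'$ is a function of $U$.

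To reconstruct from $(V',B)$, draw $V^*$ from $\Pbar_{V|V'B}$ and output
$\phi(V^*,B)$. The relative entropy of the law of $(X,B,V',V)$ from that of
$(X,B,V',V^*)$ is $I(V;X|V',B)$. By Pinsker's inequality, the distortion is
therefore at most $D_b+\eta\dmax$. Fixing the randomness of the draw at a value
no worse than average gives a function $\phi'(V',B)$ with the same bound.

The finite case now shows that $(R,D_b+\eta\dmax,D_w)$ is achievable. Letting
$\eta$ tend to zero slowly with $n$ completes the proof of
Theorem~\ref{main}.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{lossless}]
Take $V=X$ and $\phi(v,b)=v$, and quantize $U$ as above if necessary. The block
error probability is at most $2\eps_n$ under $P$, hence at most $4\eps_n$ under
$Q$. Use it in place of $\Delta_b(c)$ when selecting the three codes.
\end{proof}

\section{Example}
We illustrate the two layers on a binary model from \cite{scp}. The source is a
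fair bit, $B$ is its output through an erasure channel with erasure probability
$0.4$, and $W$ is its output through a binary symmetric channel with crossover
probability $\beta$. Compression is lossless and $d_w$ is Hamming distortion.
Let $h$ be the binary entropy function.

If $\beta=0.1$, then $H(X|B)=0.4<h(0.1)\approx0.469$, so $U$ can be constant.
Both prefixes are empty, and the scheme amounts to sending a Slepian--Wolf hash
of $X^n$. At any rate above $0.4$, the eavesdropper's distortion can be held
asymptotically at $0.1$, its value without the message.

If $\beta=0.04$, then $H(X|W)\approx0.242$, and she could decode that hash. Let
$U$ be the output of $X$ through an independent binary symmetric channel with
crossover probability $0.02$. Then
\begin{align*}
H(X|U,B)&=0.4\,h(0.02)\approx0.0566,\\
H(X|U,W)&=h(0.02)+h(0.04)-h(0.0584)\approx0.0627.
\end{align*}
The best estimate of $X$ from $(U,W)$ is $U$, so Corollary~\ref{lossless} gives
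$D_w=0.02$ at any rate above $0.4$. The untransmitted prefix $F_1$, of rate
close to $h(0.02)$, is what makes the extra layer free of cost in rate.

\section{Conclusion}
For i.i.d.\ sources and bounded distortion measures, the inner bound of
\cite{scp} follows from one collision estimate, the weak law of large numbers
and Carath\'eodory's theorem, with a quantization step when the auxiliary
variables are not finite-valued. The condition $I(V;B|U)>I(V;W|U)$ enters only
to provide a hash length that the legitimate receiver can decode and that looks
uniform to the eavesdropper. The argument does not address whether the bound is
tight.

\begin{thebibliography}{15}
\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, pp.~1--10, 1976.

\bibitem{vp} J.~Villard and P.~Piantanida, ``Secure lossy source coding with
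side information at the decoders,'' in \emph{Proc. Allerton Conf.}, 2010.
arXiv:1009.3891.

\bibitem{sc} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy
systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7584--7605,
2014.

\bibitem{scp} E.~C. Song, P.~Cuff, and H.~V. Poor, ``A rate-distortion based
secrecy system with side information at the decoders,'' in \emph{Proc. Allerton
Conf.}, 2014, pp.~755--762. arXiv:1410.1002.

\bibitem{mm} J.~Muramatsu and S.~Miyake, ``Hash property and coding theorems for
sparse matrices and maximum-likelihood coding,'' arXiv:0801.3878, 2008.

\bibitem{mur} J.~Muramatsu, ``Channel coding and lossy source coding using a
constrained random number generator,'' arXiv:1302.0951, 2013.

\bibitem{osrb} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof
via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory},
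vol.~60, no.~11, pp.~6760--6786, 2014.

\bibitem{gsos} H.~Ghourchian, P.~A. Stavrou, T.~J. Oechtering, and M.~Skoglund,
``Secure source coding with side-information at decoder and shared key at
encoder and decoder,'' arXiv:2109.01613, 2021.

\bibitem{gsbp} O.~G\"unl\"u, R.~F. Schaefer, H.~Boche, and H.~V. Poor, ``Secure
and private source coding with private key and decoder side information,''
arXiv:2205.05068, 2022.

\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4,
pp.~471--480, 1973.

\bibitem{bbcm} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer,
``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~6, pp.~1915--1923, 1995.

\bibitem{fid} M.~H. Yassaee, ``One-shot achievability via fidelity,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{ahl} R.~Ahlswede, ``Elimination of correlation in random codes for
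arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw.
Gebiete}, vol.~44, pp.~159--175, 1978.

\bibitem{lls} Y.~Li, A.~M. Lavasani, and M.~Shakerinava, ``Newman's theorem via
Carath\'eodory,'' arXiv:2406.08500, 2024.

\bibitem{gray} R.~M. Gray, \emph{Entropy and Information Theory}, 2nd~ed.
Springer, 2011.
\end{thebibliography}

\end{document}
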